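\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\uv}{\underline v}
\newcommand{\nd}[1]{\mathsf{#1}}
\newcommand{\ser}[1]{\langle #1\rangle}

\begin{document}
\title{Blackwell-Nash Equilibria in Irreducible Stochastic Games:\\
Generic Existence and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Blackwell-Nash equilibrium (BNE) is a single strategy profile that is an exact Nash equilibrium for all discount factors near one. We study its existence in finite irreducible stochastic games where past actions are observed and strategies may depend on the history. For any number of players and any irreducible transition law, we show that a BNE exists for all rewards outside the zero set of a nonzero polynomial. This holds in both discrete and continuous time. In discrete time finite memory suffices, and the statement becomes false if the BNE must be stationary or subgame perfect, or if transient states are allowed. We then show that the remaining discrete time games cannot be classified by any algorithm. Deciding whether a two player irreducible game with rational data has a BNE is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem. For these games no computable function bounds the patience that a BNE requires, and a BNE may need infinite memory.
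\end{abstract}

\section{Introduction}

Blackwell \cite{Bl} proved that a finite Markov decision process (MDP) has one policy that is optimal for all discount factors near one. The corresponding notion for games is the Blackwell-Nash equilibrium (BNE) of Singh, Hemachandra and Rao \cite{SHR}. Each discounted game has an equilibrium \cite{Fink}, but a BNE need not exist, and the basic question is which games have one.

The known answers concern special classes. Zero sum games of perfect information have Blackwell optimal strategies, and there are explicit bounds on the discount factor from which they are optimal \cite{GGK,AGGK}. Single controller games with additive rewards have a stationary BNE \cite{SHR}. Singh and Hemachandra \cite{SH} extended this to continuous time and gave a single controller game without a stationary BNE. They also found sufficient conditions for general games, which ask for a pure equilibrium whose transition matrix has equal rows or is the identity. Cavounidis et al.\ \cite{CGHST} proved a Blackwell folk theorem for repeated games. They point out that existence is immediate there but is a nontrivial problem in stochastic games.

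In this paper we answer the question for irreducible games, allowing history dependent strategies. The answer has two parts.

First, \emph{almost every irreducible game has a BNE}. For any number of players and any irreducible transition law, the rewards without a BNE lie in an algebraic hypersurface (Theorem~\ref{generic}, and Theorem~\ref{cont} in continuous time). We make no assumption about who controls the transitions, and we do not assume that a strictly individually rational payoff exists. The main step is to show that a generic game without such a payoff has a strict pure equilibrium for the average reward. A two state example shows that, in discrete time, generic existence fails for stationary BNE, for subgame perfect BNE, and for games with a transient state.

Second, \emph{the exceptions cannot be recognized}. In discrete time, the existence of a BNE in a two player irreducible game with rational data is undecidable. More precisely, it is $\Sigma^0_2$-complete (Theorem~\ref{undec}). So no effective list of checkable sufficient conditions covers all the games that have a BNE, and no effective list of checkable obstructions covers all the others. Nor do the threshold bounds of \cite{GGK,AGGK} have any computable counterpart for these games (Corollary~\ref{cor}).

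We use several known ideas. Cycling through pure stationary profiles under the threat of punishment is the method of folk theorems; see Dutta \cite{Dutta}. Our dimension count is in the spirit of Dubey's theorem on the generic inefficiency of equilibria \cite{Dubey}. The observation that indifference on an interval of discount factors gives an identity of power series is taken from \cite[Proposition~1]{CGHST}. The closest undecidability result is that of Ummels and Wojtczak \cite{UW}, for equilibria with payoff constraints in multiplayer stochastic games; see also \cite{BHT}. Our problem has two players and no payoff constraint. Irreducibility adds a further difficulty, because play restarts forever and later play could make up for any error in a simulated computation. We overcome this by working modulo a prime that divides the restart probability.

Section~\ref{DT} treats discrete time games and Section~\ref{CT} treats continuous time games. Section~\ref{Conc} concludes.

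\section{Discrete time stochastic games}\label{DT}

A game has players $i=1,\dots,n$, a finite state space $S$ and finite action sets $A^i(s)$. Put $A(s)=\prod_iA^i(s)$ and $\K=\{(s,a):s\in S,\ a\in A(s)\}$. The rewards are $r=(r^1,\dots,r^n)\in(\R^\K)^n$ and the transition law is $p(s'|s,a)$. For $\xi\in\R^S$ we write $P\xi(s,a)=\sum_{s'}p(s'|s,a)\xi(s')$. Functions of actions are extended multilinearly to mixed actions.

A history lists the past states, the past action profiles and the current state. A strategy assigns a mixed action to each history. It is \emph{stationary} if this action depends only on the current state. It has \emph{finite memory} if it has only finitely many distinct continuation strategies. Under a profile $\sigma$, player $i$ receives
\[
v^i_\beta(s,\sigma)=E^s_\sigma\sum_{t\ge0}\beta^tr^i(s_t,a_t).
\]

\begin{definition}
A profile $\sigma$ is a \emph{BNE} if there is a $\beta_0\in[0,1)$ such that
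$v^i_\beta(s,\sigma)\ge v^i_\beta(s,\tilde\sigma^i,\sigma^{-i})$
for all $\beta\in[\beta_0,1)$, all states $s$, all players $i$ and all strategies $\tilde\sigma^i$. It is \emph{subgame perfect} if these inequalities also hold after every history.
\end{definition}

For stationary profiles this is the definition used in \cite{SHR,SH}. A stationary BNE is subgame perfect. A game is \emph{irreducible} if every pure stationary profile induces an irreducible Markov chain on $S$. Every mixed stationary profile then does so too.

\subsection{Preliminary results and notation}

Call a history \emph{reached} if it has positive probability under the profile being considered. The next lemma is the argument of \cite[Proposition~1]{CGHST}.

\begin{lemma}\label{identity}
Let $\sigma$ be a BNE, and suppose that player $i$ gives positive probability to two actions at a reached history. Then the two actions give him the same expected reward at the current stage and at each later stage. If $\sigma$ is subgame perfect, this holds at every history.
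\end{lemma}

\begin{proof}
The continuation of $\sigma$ at this history is an equilibrium for every $\beta\in[\beta_0,1)$. Hence the two actions have equal discounted payoffs on that interval. These payoffs are power series in $\beta$ with bounded coefficients, so their coefficients agree.
\end{proof}

Now let the game be irreducible. Fix a state $s^\circ$, a stationary profile $x$ and a function $u\in\R^\K$. For each $\beta\in[0,1]$ the linear system
\[
g+\xi(s)=(u+\beta P\xi)(s,x(s))\quad(s\in S),\qquad \xi(s^\circ)=0,
\]
has a unique solution $(g,\xi)$. If $\beta<1$, the discounted value of $u$ is $g/(1-\beta)+\xi$. If $\beta=1$, then $g$ is the long run average
\[
\gamma_x(u)=\sum_s\pi_x(s)u(s,x(s)),
\]
where $\pi_x>0$ is the invariant distribution. For a player $k$ and an action $b\in A^k(s)$, put
\[
\ell^{k,s,b}_{x,\beta}(u)=(u+\beta P\xi)(s,b,x^{-k}(s))-\xi(s)-g .
\]
This is linear in $u$, with coefficients that are continuous rational functions of $(x,\beta)$. We omit $\beta$ when $\beta=1$. For $\beta<1$, the profile $x$ is a discounted equilibrium exactly when $\ell^{i,s,b}_{x,\beta}(r^i)\le0$ for all $i,s,b$. Such profiles exist \cite{Fink}. A limit point as $\beta\uparrow1$ satisfies
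\begin{equation}\label{avg}
\ell^{i,s,b}_x(r^i)\le0\quad\text{for all }i,s,b.
\end{equation}

Three facts follow directly from the definitions.
\begin{itemize}
\item[(F1)] $\sum_bx^k(s,b)\,\ell^{k,s,b}_x(u)=0$.
\item[(F2)] If the stationary profile $y$ differs from $x$ only in the strategy of player $k$, then
\[
\gamma_y(u)-\gamma_x(u)=\sum_{s,b}\pi_y(s)\,y^k(s,b)\,\ell^{k,s,b}_x(u).
\]
\item[(F3)] If $u(s,a)=\psi(s,a^k)$ and $\sum_bx^k(s,b)\psi(s,b)=0$ for all $s$, then $\ell^{k,s,b}_x(u)=\psi(s,b)$.
\end{itemize}

Define $\uv^i=\min_{y^{-i}}\max_{y^i}\gamma_y(r^i)$, where both extrema are over stationary strategies. We call a minimizer $y^{-i}$ the \emph{punishment} of player $i$.

We also use the optimality equation of an irreducible MDP \cite[Chapter~8]{Put}. If the reward is $u$ and $g^*$ is the largest average of a pure stationary policy, then there is a function $\xi$ with $u+P\xi-\xi\le g^*$. In particular, against his punishment, any strategy gives player $i$ an expected total of at most $t\uv^i+C$ in $t$ stages, where $C$ is a constant.

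\subsection{Blackwell-Nash equilibrium in discrete time stochastic games}

\subsubsection{Sufficient conditions that cover almost every game}

Consider the following two conditions on an irreducible game.

\medskip\noindent
\textbf{E1.} There is a pure stationary profile $f$ such that $\ell^{i,s,b}_f(r^i)<0$ whenever $b\ne f^i(s)$.

\medskip\noindent
\textbf{E2.} There are pure stationary profiles $f_1,\dots,f_e$ and a probability vector $(\omega_1,\dots,\omega_e)$ such that $\sum_j\omega_j\gamma_{f_j}(r^i)>\uv^i$ for every player $i$.

\begin{lemma}\label{suff}
Under either condition there is a finite memory BNE that uses pure actions at all reached histories.
\end{lemma}

\begin{proof}
Under \textbf{E1} the strict inequalities persist for $\beta$ near one, so $f$ is a BNE.

Under \textbf{E2} we may take the weights to be rational and all the gaps to be at least $2\eta>0$. The expected total of $r^i$ over $t$ stages of $f_j$ differs from $t\gamma_{f_j}(r^i)$ by a bounded amount. Choose a large $T$ for which all the numbers $\omega_jT$ are integers. Let the players use $f_1$ for $\omega_1T$ stages, then $f_2$ for $\omega_2T$ stages, and so on, periodically. From any state, a full period yields player $i$ at least $T(\uv^i+\eta)$. Hence, from any state and any position in the period, $t$ stages yield him at least $t(\uv^i+\eta)-C$ for a constant $C$. The first player who departs from this schedule is punished forever, with ties broken by index.

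If $G_t$ is an expected $t$-stage total, the corresponding discounted payoff is $(1-\beta)\sum_{t\ge1}\beta^{t-1}G_t$. After enlarging $C$, following the schedule is therefore worth at least $(\uv^i+\eta)/(1-\beta)-C$ at every reached history. Departing from it there is worth at most $\uv^i/(1-\beta)+C$. So no deviation is profitable once $\eta/(1-\beta)\ge2C$.
\end{proof}

\begin{theorem}\label{generic}
Fix the players, the states, the actions and an irreducible transition law. There is a nonzero polynomial $\Psi$ on $(\R^\K)^n$ such that \textbf{E1} or \textbf{E2} holds whenever $\Psi(r)\neq0$. In particular, for an open dense set of rewards of full Lebesgue measure, the game has a finite memory BNE that uses pure actions at all reached histories.
\end{theorem}

\begin{proof}
A \emph{support pattern} $\Theta$ is a family of nonempty sets $\Theta^i(s)\subseteq A^i(s)$. Put
\[
d(\Theta)=\sum_{i,s}\big(|\Theta^i(s)|-1\big),\qquad
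\K_\Theta=\Big\{(s,a):a\in\prod_i\Theta^i(s)\Big\}.
\]
We remove two sets of rewards.

\medskip\noindent\textbf{The set $Z_1$.}
Let $\mathcal V_\Theta$ be the quotient of $\R^{\K_\Theta}$ by the subspace of functions $g+\xi-P\xi$, where $g\in\R$ and $\xi\in\R^S$. This subspace has dimension at most $|S|$, because a constant $\xi$ contributes nothing. Hence
\[
\dim\mathcal V_\Theta\ge\sum_s\Big(\prod_i|\Theta^i(s)|-1\Big)\ge d(\Theta).
\]
Let $r\in Z_1$ if, for some $\Theta$ and some set $L$ of at most $d(\Theta)$ players, the images in $\mathcal V_\Theta$ of the $r^i$, $i\in L$, are linearly dependent. Then $Z_1$ is a finite union of proper algebraic sets.

\medskip\noindent\textbf{The set $Z_2$.}
Let $r\in Z_2$ if there is a stationary profile $x$ such that
\begin{itemize}
\item[(a)] $\ell^{i,s,b}_x(r^i)=0$ whenever $x^i(s,b)>0$, and
\item[(b)] $\ell^{k,s,b}_x(r^j)=0$ for some player $j$ whose strategy $x^j$ is pure and some $(k,s,b)$ with $x^k(s,b)<1$. Here $k=j$ is allowed.
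\end{itemize}
Fix the support pattern $\Theta$ of $x$ and the indices in (b). Then $x$ ranges over a semialgebraic set of dimension $d(\Theta)$. Fix $x$ as well. By (F1) and (F3), condition (a) imposes exactly $\sum_s(|\Theta^i(s)|-1)$ independent linear equations on $r^i$. In particular it imposes none on $r^j$. By (F3), condition (b) imposes one nontrivial equation on $r^j$. So the pairs $(x,r)$ in question form a semialgebraic set of dimension at most
\[
d(\Theta)+\big(n|\K|-d(\Theta)-1\big)=n|\K|-1 .
\]
Projection does not increase dimension. Thus $Z_1\cup Z_2$ is semialgebraic of dimension less than $n|\K|$, and it lies in the zero set of a nonzero polynomial $\Psi$. For these facts on dimension see \cite[Sections~2.8 and~9.3]{BCR}.

\medskip
Now let $r\notin Z_1\cup Z_2$. Take a profile $x$ that satisfies \eqref{avg}, and let $\Theta$ be its support pattern. By (F1) it satisfies (a), so (b) fails. If $x$ is pure, the failure of (b) with $k=j$ gives \textbf{E1}.

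Suppose that $x$ is not pure and that \textbf{E2} fails. Separate the convex hull of the vectors $(\gamma_f(r^i))_i$, with $f$ pure stationary, from the open orthant above $(\uv^i)_i$. This gives a nonzero vector $\lambda\ge0$ such that $u=\sum_i\lambda_ir^i$ satisfies
\[
g^*:=\max_f\gamma_f(u)\le\sum_i\lambda_i\uv^i .
\]
The MDP with action sets $A(s)$ and reward $u$ provides a function $\xi$ with $u+P\xi-\xi\le g^*$. Also $\uv^i\le\gamma_x(r^i)$, by \eqref{avg} and (F2). Therefore
\[
\sum_i\lambda_i\uv^i\le\gamma_x(u)=\gamma_x(u+P\xi-\xi)\le g^*\le\sum_i\lambda_i\uv^i ,
\]
and equality holds throughout. Put $L=\{i:\lambda_i>0\}$. We obtain
\[
\gamma_x(r^i)=\uv^i\quad(i\in L),\qquad u=g^*+\xi-P\xi\quad\text{on }\K_\Theta .
\]
Since $r\notin Z_1$, the second relation forces $|L|>d(\Theta)$. At most $d(\Theta)$ players randomize under $x$. So some player $j\in L$ uses a pure strategy.

We show that $j$ can be held below $\uv^j$. Since $x$ is not pure, some player $k\ne j$ randomizes at some state $s$. The numbers $\ell^{k,s,b}_x(r^j)$, $b\in\Theta^k(s)$, are nonzero because (b) fails. By (F1), we can choose $b$ so that this number is negative. Obtain $y$ from $x$ by replacing $x^k(s)$ with $(1-\varepsilon)x^k(s)+\varepsilon\delta_b$. By (F1) and (F2),
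\[
\gamma_y(r^j)=\uv^j+\varepsilon\,\pi_y(s)\,\ell^{k,s,b}_x(r^j)<\uv^j .
\]
Again because (b) fails, the inequalities \eqref{avg} are strict for all the actions that $j$ does not use. They persist at $y$ if $\varepsilon$ is small. By (F2), the strategy $x^j$ is then still a best stationary reply to $y^{-j}$. This gives $\uv^j\le\gamma_y(r^j)$, a contradiction.

Hence \textbf{E1} or \textbf{E2} holds, and Lemma~\ref{suff} applies.
\end{proof}

\subsubsection{Examples}

The first example shows what memory adds. The second shows the limits of Theorem~\ref{generic}.

\begin{example}
The game of \cite[Example~2]{SH} has no stationary BNE. Its rewards at state 1 are
\[
\begin{pmatrix}(4,9)&(6,3)\\(5,4)&(4,5)\end{pmatrix}.
\]
The first column keeps the state and the second leads to state 2. State 2 pays $(6,7)$ and leads back to state 1.

Let player 1 always use the first row, and let player 2 alternate his columns. The average rewards are $(16/3,19/3)$. The first column holds player 1 to an average of $5$, and the second row holds player 2 to an average of $6$. The game is not irreducible, but these bounds give the same $t$-stage estimates as in the proof of Lemma~\ref{suff}. So the game has a pure BNE with finite memory.
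\end{example}

\begin{example}\label{sharp}
At state 1 the actions are $a^1,a^2\in\{0,1\}$ and $r^1=-r^2=(-1)^{a^1+a^2}$. The game stays at state 1 with probability $p_{a^2}$, where $p_0=0.03$ and $p_1=0.02$. Otherwise it moves to state 2, which has one action pair and pays $(-1/4,1/4)$. In version I, state 2 leads back to state 1, so the game is irreducible. In version II, state 2 is absorbing.

\emph{For all rewards near these, version I has no subgame perfect BNE, and hence no stationary BNE, while version II has no BNE at all.}

Suppose otherwise. Consider all histories at state 1 in version I, and the reached ones in version II. Apply Lemma~\ref{identity} to the current stage. At each such history, play is either pure or equal to the mixed equilibrium of the one stage game, which is nearly uniform. So the expected reward of player 2 at each such history is near $-1$, $0$ or $1$.

Suppose that play is mixed at one of them, and let $c\approx1/4$ be the reward of player 2 at state 2. After his action $b$, his expected reward at the next stage is $c+p_b(u_b-c)$, where $u_b$ is near a multiple of $1/2$. Lemma~\ref{identity} gives $3u_0-2u_1=c$, which is impossible. So play is pure at all these histories.

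In version I each player can then win every round at state 1, which is visited at least every second stage. Each secures an average above $1/4$, although $r^1+r^2$ is near zero. This is a contradiction. In version II, subtract from each player's rewards his reward at state 2. The stages after the first then contribute less than $0.1$ in absolute value. The loser of the first round gains by changing his action, again a contradiction.
\end{example}

\subsubsection{Undecidability}

A decision problem is in $\Sigma^0_2$ if it can be written as ``there is a $k$ such that, for all $j$, a decidable condition holds''. It is in $\Pi^0_1$ if the quantifier over $k$ can be omitted. A $\Sigma^0_2$-complete problem is not recursively enumerable, and neither is its complement \cite{Soare}.

\begin{theorem}\label{undec}
It is $\Sigma^0_2$-complete to decide whether a two player irreducible discrete time stochastic game, with rational rewards and transition probabilities, has a BNE.
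\end{theorem}

We first describe the reduction and prove three lemmas about it.

\subsubsection*{The problem that we reduce from}

Let $\Gamma$ be a finite alphabet, let $\{0,1\}\subseteq\Gamma_0\subseteq\Gamma$, and let $\bot\notin\Gamma$ be a boundary symbol. A rule $\varphi:(\Gamma\cup\{\bot\})\times\Gamma^2\to\Gamma$ acts on words $c=c_0c_1c_2\cdots$ by
\[
\Phi(c)_j=\varphi(c_{j-1},c_j,c_{j+1}),\qquad c_{-1}=\bot .
\]
We also set $\varphi(\bot,\bot,\cdot)=\bot$. Call an integer $m\ge1$ \emph{good} if all the words $\Phi^k(1^m0^\infty)$, $k\ge0$, use only letters of $\Gamma_0$.

It is $\Sigma^0_2$-hard to decide whether a good $m$ exists. Indeed, the usual coding of configurations turns a Turing machine into such a rule. The first step marks the leftmost cell and creates the head there, and $\Gamma\setminus\Gamma_0$ consists of the letters that carry a halting state. A good $m$ is then an input on which the machine does not halt. Whether such an input exists is the complement of the totality problem, and it is $\Sigma^0_2$-complete \cite[Chapter~IV]{Soare}.

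Put $\kappa(\bot)=0$, and give the letters of $\Gamma$ the values $\kappa=5,5^2,\dots,5^{|\Gamma|}$. Expansions in base $5$ with digits $-2,\dots,2$ are unique. So the integers $2\kappa(a)-\kappa(b)$ are distinct, and they lie in an interval of length $3\cdot5^{|\Gamma|}$. Hence, for every prime $q>3\cdot5^{|\Gamma|}$,
\begin{equation}\label{inj}
(a,b)\mapsto\kappa(a)-\tfrac12\kappa(b)\ \text{ is injective modulo $q$ on }(\Gamma\cup\{\bot\})^2 .
\end{equation}
To a word $c$ we attach the formal power series $\ser c=\sum_{j\ge0}\kappa(c_j)z^{j+1}$.

\subsubsection*{The game}

The states are a restart state $*$ and finitely many \emph{nodes}. Each state $s$ has a \emph{label} $(w^1(s),w^2(s))$. The constants $\rho$ and $B$ that appear in the labels are fixed below.

The following table lists all the nodes but four. At a node with a chooser, that player selects the successor and the other player has one action. At the remaining nodes of the table both players have one action.

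\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|l|}
\hline
Node & Chooser & Label & Successors\\ \hline
$\nd o$ & -- & $(0,0)$ & $\nd o$\\ \hline
$\nd C$ & 1 & $(0,0)$ & $[d]$, $d\in\Gamma_0$\\
$[c]$, $c\in\Gamma_0$ & 1 & $(\kappa(c),0)$ & $[d]$, $d\in\Gamma_0$\\ \hline
$[a,b,c]$ & 1 & $(\kappa(c)-\frac12\kappa(\varphi(a,b,c)),0)$ & $[b,c,d]$, $d\in\Gamma$\\ \hline
$\nd J$ & -- & $(0,0)$ & $\nd I$\\
$\nd I$ & 1 & $(\frac12\kappa(1),0)$ & $\nd I$, $\nd F$\\
$\nd F$ & -- & $(\frac12\kappa(0),1)$ & $\nd Z$\\
$\nd Z$ & -- & $(\frac12\kappa(0),0)$ & $\nd Z$\\ \hline
$\nd G$ & 2 & $(0,0)$ & $\nd o$, $\nd L$\\
$\nd G'$ & -- & $(0,0)$ & $\nd L$\\
$\nd L$ & -- & $(0,-\rho)$ & $\nd L'$\\
$\nd L'$ & -- & $(0,1)$ & $\nd o$\\ \hline
$\nd Y$ & 2 & $(0,0)$ & $\nd o$, $\nd Y'$\\
$\nd Y'$ & -- & $(-B,-1)$ & $\nd o$\\ \hline
\end{tabular}
\end{center}
Here $[a,b,c]$ ranges over the triples from $\Gamma\cup\{\bot\}$ in which no $\bot$ follows a letter. We write $\nd D=[\bot,\bot,\bot]$. Its label is $(0,0)$.

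The other four nodes are the \emph{tests}. They and $*$ have label $(0,0)$. At a test, player 1 picks a row $a^1\in\{0,1\}$ and player 2 picks a column $a^2\in\{0,1\}$. The successors are
\[
\nd T_1:\begin{pmatrix}\nd T_2&\nd D\\ \nd J&\nd J\end{pmatrix},\quad
\nd T_2:\begin{pmatrix}\nd T_2&\nd D\\ \nd C&\nd o\end{pmatrix},\quad
\nd T_3:\begin{pmatrix}\nd J&\frac13\nd J+\frac23\nd o\\[2pt] \nd J&\frac13\nd J+\frac23\nd o\end{pmatrix},\quad
\nd T_4:\begin{pmatrix}\nd G&\nd G'\\ \nd G&\nd G'\end{pmatrix},
\]
where $\frac13\nd J+\frac23\nd o$ denotes a random successor.

All the nodes except $\nd J$ and $\nd I$ are \emph{entry nodes}. Let $N$ be their number. Choose a prime $q>\max\{N,3\cdot5^{|\Gamma|}\}$ and put
\[
\rho=\frac1{q+1}.
\]
From a node, the game moves to the successor with probability $\rho$ and to $*$ with probability $1-\rho$. At $*$ both players have one action, and the game moves to a uniformly chosen entry node. The game is irreducible: whatever the actions, every node can lead to $*$, the state $*$ can lead to every entry node, $\nd T_3$ can lead to $\nd J$, and $\nd J$ can lead to $\nd I$.

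A \emph{cycle} is a maximal stretch of play that avoids $*$. The joint law of the starting times and the first nodes of the cycles does not depend on the strategies.

Let $W$ be the maximum of $|w^1|$ over the nodes other than $\nd Y'$. Take an integer $B>2NW/(\rho(1-\rho))$. Put $M=\max_{i,s}|w^i(s)|$ and $K=4M+1$. Let $\chi(s,a)=(-1)^{a^1+a^2}$ at tests and $\chi=0$ elsewhere. The rewards are
\[
r^1=Pw^1-w^1+K\chi,\qquad r^2=Pw^2-w^2-K\chi .
\]
It is convenient to use the payoff $V^i_\beta=v^i_\beta+w^i(s_0)$, which has the same best replies. Summation by parts gives
\begin{equation}\label{V}
V^i_\beta=(1-\beta)\sum_{t\ge1}\beta^{t-1}E\,w^i(s_t)\ \pm\ K\sum_{t\ge0}\beta^tE\,\chi(s_t,a_t),
\end{equation}
with the plus sign for player 1. The first term lies in $[-M,M]$.

The parts of the game have the following roles. The test $\nd T_4$ forces player 2 to accept a small loss. The only possible compensation is a move from $\nd I$ to $\nd F$. The test $\nd T_3$ makes $\nd J$ accessible but forbids this move. The tests $\nd T_1$ and $\nd T_2$ allow it only after a good number of visits to $\nd I$. The node $\nd Y$ gives player 2 a threat against player 1.

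\subsubsection*{Equilibria of the game}

Given a profile and a history $h$, put
\[
U^i(h)=\sum_{t\ge0}E\big[w^i(s_t)\mid h\big]z^t ,
\]
where time is counted from the last state of $h$. If $h$ ends at a test, let $U^i_{ab}$ be the expectation of $U^i$ at the next history, given the action pair $(a,b)$.

\begin{lemma}\label{forced}
In a BNE, the chooser uses a pure action at every reached history that ends at a node with a chooser. At every reached history that ends at a test, both players mix uniformly and
\begin{equation}\label{test}
U^1_{00}+U^1_{01}=U^1_{10}+U^1_{11},\qquad U^2_{00}+U^2_{10}=U^2_{01}+U^2_{11}.
\end{equation}
\end{lemma}

\begin{proof}
If the chooser $i$ selects $s'$ at $s$, his current reward is $\rho w^i(s')-w^i(s)$. By the table and \eqref{inj}, distinct successors give distinct rewards. By Lemma~\ref{identity} he does not mix.

Now consider a reached history at a test. By \eqref{V}, each player secures $V^i_\beta\ge-M$ by mixing uniformly at all tests. Moreover $V^1_\beta+V^2_\beta\le2M$ under every profile. So each equilibrium continuation payoff is at most $3M$. If one player used a pure action, the other could win this round and mix uniformly afterwards. He would obtain at least $K-M>3M$. Hence both players mix.

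The tests, their successors and $*$ all have label $(0,0)$, so the current rewards at a test are exactly $\pm K\chi$. By Lemma~\ref{identity} both players mix uniformly. It follows that $\chi$ has mean zero at every reached history. Lemma~\ref{identity} now shows that the two actions of player $i$ give the same value of $E[w^i(s_{t+1})-w^i(s_t)]$ for every $t$. Hence they give the same value of $E\,w^i(s_t)$ for every $t$, which is \eqref{test}.
\end{proof}

\begin{lemma}\label{sound}
If the game has a BNE, then some $m$ is good.
\end{lemma}

\begin{proof}
Fix a BNE and start the game at $*$. Consider a reached history that ends at a node other than a test. No test occurs in the rest of its cycle. By Lemma~\ref{forced}, as long as there is no restart, play follows one sequence of nodes $s_0,s_1,\dots$. We call this sequence the \emph{branch} of the history.

All labels, all transition probabilities and all action probabilities at reached histories are rationals with denominators prime to $q$. The same is then true of the coefficients of $U^i(h)$ for reached $h$, so we may reduce them modulo $q$. Below, $\equiv$ denotes congruence of all coefficients modulo $q$. We have
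\[
\rho\equiv1,\qquad 1-\rho\equiv0 .
\]
Thus \emph{modulo $q$, the series $U^i(h)$ and the equations \eqref{test} may be computed as if restarts never occurred}. In particular, a history with branch $s_0,s_1,\dots$ has $U^i(h)\equiv\sum_tw^i(s_t)z^t$. The table gives the following values.
\begin{equation}\label{branches}
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
\text{Branch}&\sum_t w^1(s_t)z^t&\sum_t w^2(s_t)z^t\\ \hline
\text{from $\nd C$, selecting the letters of the word $c$}&\ser c&0\\
\text{from $\nd D$, selecting the letters of the word $c$}&\ser c-\frac z2\ser{\Phi(c)}&0\\
\nd J\,\nd I^m\,\nd F\,\nd Z\,\nd Z\cdots&\frac12\ser{1^m0^\infty}&z^{m+1}\\
\nd J\,\nd I\,\nd I\cdots&\frac12\ser{1^\infty}&0
\end{array}
\end{equation}

\medskip\noindent\textbf{Step 1: after $\nd T_4$, player 2 selects $\nd L$.}
Fix a reached history at $\nd T_4$. Suppose that he selects $\nd L$ at $k$ of its two extensions to $\nd G$. The coefficient of $z$ in the second equation of \eqref{test} gives $-k\rho\equiv-2\rho$. So $k=2$.

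\medskip\noindent\textbf{Step 2: after $\nd T_3$, no branch contains $\nd F$.}
Fix a reached history at $\nd T_3$ and an integer $m$. In the first and second columns, let $k$ and $k'$ of the two extensions to $\nd J$, respectively, have the branch $\nd J\,\nd I^m\,\nd F\cdots$. The coefficient of $z^{m+1}$ in the second equation of \eqref{test} gives $3k\equiv k'$. Since $k,k'\in\{0,1,2\}$ and $q>6$, both are zero.

\medskip\noindent\textbf{Step 3: after $\nd T_1$, some branch contains $\nd F$.}
Suppose that this fails at every reached history at $\nd T_1$. By Step 2, play then never moves from $\nd I$ to $\nd F$. Let player 2 deviate by mixing uniformly at all tests and selecting $\nd o$ at $\nd G$ and at $\nd Y$. The $\chi$ term in \eqref{V} is zero both with and without this deviation.

Put $\varepsilon=\rho(1-\beta)>0$. Starting at $\nd L$, the expected discounted sum of $w^2$ until the next restart is $-\rho+\beta\rho=-\varepsilon$. Given any history up to the start of a cycle, the expected sum of $w^2$ over that cycle, discounted to its start, is as follows.
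\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
\text{First node}&\text{In the BNE}&\text{After the deviation}\\ \hline
\nd F,\ \nd G',\ \nd L,\ \nd L',\ \nd Y'&\text{independent of the strategies}&\text{the same}\\
\nd G,\ \nd Y&\le0&0\\
\nd T_4&-(\beta\rho)^2\varepsilon&-\frac12(\beta\rho)^2\varepsilon\\
\text{any other entry node}&0&\ge0
\end{array}
\]
The row for $\nd T_4$ uses Step 1. The starting times and first nodes of the cycles have the same law in both cases. So the deviation is strictly profitable for every $\beta\in(0,1)$, a contradiction.

\medskip\noindent\textbf{Step 4: such a branch gives a good integer.}
By Step 3 there is a reached history $h_0$ at $\nd T_1$, one of whose two extensions to $\nd J$ has a branch $\nd J\,\nd I^m\,\nd F\cdots$. We have $w^2=0$ at all the nodes that can follow $\nd T_2$ or $\nd D$ within a cycle. So the second equation of \eqref{test} shows that the other extension to $\nd J$ has the same branch. Put $c^0=1^m0^\infty$.

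Let $h_{k+1}$ be $h_k$ followed by the action pair $(0,0)$ and the node $\nd T_2$. All these histories are reached. For $k\ge0$, let $e^k$ be the word selected along the branch of $(h_k,(0,1),\nd D)$. For $k\ge1$, let $c^k$ be the word selected along the branch of $(h_k,(1,0),\nd C)$. All the letters of $c^k$ lie in $\Gamma_0$. Put
\[
X_k=U^1(h_k),\qquad R_k=\ser{e^k}-\tfrac z2\ser{\Phi(e^k)} .
\]
By \eqref{branches}, the first equation of \eqref{test} at $h_k$ gives
\begin{equation}\label{row}
X_{k+1}+R_k\equiv\ser{c^k}\qquad(k\ge0).
\end{equation}
Averaging over the four action pairs at $\nd T_2$ gives
\begin{equation}\label{spine}
X_k\equiv\tfrac z4\big(X_{k+1}+R_k+\ser{c^k}\big)\qquad(k\ge1).
\end{equation}
Hence $X_k\equiv\frac z2\ser{c^k}$ for $k\ge1$. Substituting in \eqref{row}, we get
\[
\ser{e^k}-\tfrac z2\ser{\Phi(e^k)}\equiv\ser{c^k}-\tfrac z2\ser{c^{k+1}}\qquad(k\ge0).
\]
Apply \eqref{inj} to each coefficient. It yields $e^k=c^k$ and $\Phi(e^k)=c^{k+1}$. So $c^k=\Phi^k(1^m0^\infty)$ for all $k$, and $m$ is good.
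\end{proof}

\begin{lemma}\label{complete}
If some $m$ is good, then the game has a BNE.
\end{lemma}

\begin{proof}
Put $c^k=\Phi^k(1^m0^\infty)$. We define a profile in which both players mix uniformly at tests after every history. The prescribed selections depend only on the nodes visited in the current cycle.
\begin{itemize}
\item Suppose that the cycle starts at $\nd T_1$ or $\nd T_2$ and has visited $\nd T_2$ exactly $k$ times. From $\nd C$ or $\nd D$, player 1 selects the letters of $c^k$. From $\nd J$ he follows $\nd J\,\nd I^m\,\nd F\,\nd Z\cdots$. This is possible because $m$ is good.
\item If the cycle starts at $\nd T_3$, player 1 always selects $\nd I$.
\item If it starts at $\nd T_4$, player 2 selects $\nd L$. If it starts at $\nd G$ or $\nd Y$, he selects $\nd o$.
\item In all other cycles, the chooser selects a fixed successor at each node.
\end{itemize}
The first wrong selection is punished forever. To punish player 1, player 2 always selects $\nd Y'$ at $\nd Y$. To punish player 2, player 1 always selects $\nd I$ at $\nd I$. The other selections during a punishment are arbitrary.

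\medskip\noindent\textbf{Actions at tests.}
We check that \eqref{test} holds exactly at all reached histories. Let $\hat U^i(h)$ be the series computed as if restarts never occurred. The time until the next restart is geometric, and the prescribed play after it does not depend on the past. So, for reached histories ending at nodes, $U^i(h)(z)$ equals $\hat U^i(h)(\rho z)$ plus a series that does not depend on $h$. It is therefore enough to check \eqref{test} for $\hat U$.

At $\nd T_3$ the two rows have the same continuations, and $\hat U^2=0$. At $\nd T_4$ all four action pairs give the same series. At $\nd T_1$ and $\nd T_2$ the equation of player 2 is immediate from \eqref{branches}.

For player 1, let $X_k$ be $\hat U^1$ at the $k$th visit to $\nd T_2$ in a cycle, and put $R_k=\ser{c^k}-\frac z2\ser{c^{k+1}}$. Then \eqref{spine} holds as an equality. So the differences $D_k=X_k-\frac z2\ser{c^k}$ satisfy $D_k=\frac z4D_{k+1}$. They are divisible by every power of $z$, and hence they vanish. Thus \eqref{row} also holds as an equality, and this is the required equation.

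By \eqref{V}, each player is indifferent between his two actions at every reached test, for every $\beta$.

\medskip\noindent\textbf{Wrong selections.}
Let player $i$ use any strategy, and let $\tau$ be the time of his first wrong selection. The histories up to time $\tau$ are reached under our profile, and his actions at tests before $\tau$ gain nothing. His total gain is therefore the expectation, on $\{\tau<\infty\}$, of $\beta^\tau$ times his gain in the continuation at $\tau$. We show that the latter is negative for $\beta$ near one, uniformly over histories and strategies.

His opponent mixes uniformly, so the $\chi$ term in \eqref{V} vanishes. Let $\theta>0$ be the long run frequency of $*$. Suppose that, at each later visit to $*$, the conditional expectation of the undiscounted sum of $w^i$ over the next cycle is at most $c$. Then $V^i_\beta\le\theta c+o(1)$ as $\beta\uparrow1$. The same holds for lower bounds. The error is uniform for three reasons: the current cycle contributes $O(1-\beta)$; discounting changes the expected sum over a cycle by at most $M\sum_t\rho^t(1-\beta^t)$; and the law of the visits to $*$ does not depend on the strategies. So it suffices to compare the expected sums over one cycle.

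For player 1, this sum is at least $-B/N-W/(1-\rho)$ under the prescribed play. Under punishment it is at most $-B/N-\rho B/N+W/(1-\rho)$. The second number is strictly smaller by the choice of $B$.

For player 2, a passage through $\nd L$ contributes $-\rho+\rho=0$. Under the prescribed play, the entry nodes $\nd F$, $\nd L'$, $\nd Y'$ and $\nd T_1$ contribute $1$, $1$, $-1$ and $\frac12\rho^{m+2}$, and the others contribute $0$. The sum is thus $(1+\frac12\rho^{m+2})/N$. Under punishment play never moves from $\nd I$ to $\nd F$, so the sum is at most $1/N$.

Both gaps are positive. Hence the profile is a BNE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
The game is computable from $(\Gamma,\Gamma_0,\varphi)$, so Lemmas~\ref{sound} and~\ref{complete} give $\Sigma^0_2$-hardness.

For membership, take any game with rational data. Let $\mathcal A_k$ be the statement that some profile is an equilibrium for all $\beta\in[1-1/k,1)$. Enumerate the rationals $\beta_1,\beta_2,\dots$ in this interval. For each $j$, compute a horizon after which the rewards contribute at most $1/j$ in absolute value at each of $\beta_1,\dots,\beta_j$. Let $\mathcal A_{k,j}$ state that the game truncated at this horizon has one profile that is a $2/j$-equilibrium for these $j$ discount factors and all initial states. This asks for a solution of a finite system of polynomial inequalities, so it is decidable by Tarski's theorem.

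Clearly $\mathcal A_k$ implies every $\mathcal A_{k,j}$. Conversely, a witness for $\mathcal A_{k,j}$ extends to a $4/j$-equilibrium of the infinite game at $\beta_1,\dots,\beta_j$. The space of profiles is compact in the product topology, and discounted payoffs are continuous on it. A limit point of these profiles is thus an equilibrium at every $\beta_j$. By continuity in $\beta$, it is an equilibrium on the whole interval.

Hence $\mathcal A_k$ is equivalent to the $\Pi^0_1$ statement that $\mathcal A_{k,j}$ holds for all $j$. A BNE exists exactly when $\mathcal A_k$ holds for some $k$.
\end{proof}

\begin{corollary}\label{cor}
The following hold for two player irreducible discrete time games with rational data.
\begin{itemize}
\item[(i)] Neither the games with a BNE nor the games without one are recursively enumerable.
\item[(ii)] No computable function assigns to each game a rational $\beta_0\in[0,1)$ such that, if the game has a BNE, it has one that is valid on $[\beta_0,1)$.
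\item[(iii)] Some game has a BNE but has no finite memory BNE.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from $\Sigma^0_2$-completeness. A function as in (ii) would make existence equivalent to $\mathcal A_k$ for a computable $k$. The problem would then be in $\Pi^0_1$, contrary to (i).

For (iii), apply the construction to a machine whose head moves right forever. Every $m$ is good, so a BNE exists. In any BNE, the words $c^k$ found in Step 4 of Lemma~\ref{sound} are pairwise distinct. Hence so are the continuation strategies of player 1 at the histories $h_k$, $k\ge1$.
\end{proof}

\section{Continuous time stochastic games}\label{CT}

We use the model of Neyman \cite{Ney}, as in \cite{SH}, with $n$ players. The transition law is replaced by rates $\mu(s',s,a)\ge0$ for $s'\ne s$. We write
\[
Q\xi(s,a)=\sum_{s'\ne s}\mu(s',s,a)\big(\xi(s')-\xi(s)\big).
\]
At time $t$ the players use a profile $x_t$ of mixed actions. They observe the past states and the past mixed actions. Player $i$ receives $E\int_0^\infty e^{-\alpha t}r^i(s_t,x_t)\,dt$. A BNE is a profile that is a Nash equilibrium, from every initial state, for all discount rates $\alpha$ in some interval $(0,\alpha_0]$. The game is irreducible if every pure stationary profile has an irreducible rate matrix.

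In continuous time an arbitrary profile of history dependent strategies need not define a play. The strategies that we construct consult the past only at integer times and are Markov in between, so this difficulty does not arise. A deviator may use any progressively measurable control under which the state jumps with the rates $\mu(\cdot,s_t,x_t)$.

\subsection{Blackwell-Nash equilibrium in continuous time stochastic games}

\begin{theorem}\label{cont}
Fix the players, the states, the actions and irreducible transition rates. There is a nonzero polynomial $\Psi$ such that, whenever $\Psi(r)\ne0$, the continuous time game has a BNE that uses pure actions along the equilibrium play.
\end{theorem}

\begin{proof}
Choose $\Lambda$ larger than all the total jump rates, and define an irreducible discrete time law by $P\xi=\xi+Q\xi/\Lambda$. Stationary profiles have the same invariant distributions in the two games. Hence $\gamma_x$ and $\uv^i$ are also the same. Take $\Psi$ from Theorem~\ref{generic} for this law, and let $\Psi(r)\ne0$.

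\medskip\noindent\textbf{Case I: E1 holds.}
For small $\alpha$, the profile $f$ is a discrete time equilibrium at $\beta=\Lambda/(\Lambda+\alpha)$. Put $V^i=v^i_\beta(\cdot,f)/(\Lambda+\alpha)$. The optimality inequalities become
\[
\alpha V^i(s)\ge(r^i+QV^i)(s,b,f^{-i}(s)),
\]
with equality at $b=f^i(s)$. By Dynkin's formula, $f$ is an equilibrium at the rate $\alpha$.

\medskip\noindent\textbf{Case II: E2 holds.}
Use a periodic schedule $f(t,s)$ with long blocks of integer length, as in Lemma~\ref{suff}. Let $\tau$ be the first integer $k\ge1$ such that some player has left the schedule on a subset of $[k-1,k)$ of positive measure. That player is punished from time $\tau$ on, with ties broken by index.

Fix a player $i$. Let $V(t,s)$ be his discounted payoff from the schedule, starting at time $t$ in state $s$. Since $P\xi-\xi=Q(\xi/\Lambda)$, Dynkin's formula gives the same bounds on expected totals as in discrete time. So there are constants $\eta>0$ and $C$, independent of $\alpha$, such that
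\[
V(t,s)\ge\frac{\uv^i+\eta}{\alpha}-C,
\]
while under punishment he obtains at most $\uv^i/\alpha+C$.

Under the schedule, the transition matrix over each interval $[k,k+1]$ is one of finitely many strictly positive matrices. So the laws of the state, started from two different states, approach each other at a uniform exponential rate. It follows that $|V(t,s)-V(t,s')|$ is bounded uniformly in $t$ and $\alpha$.

Now let player $i$ deviate, and put
\[
D_t=\big(r^i+QV(t,\cdot)\big)(s_t,x_t)-\big(r^i+QV(t,\cdot)\big)(s_t,f(t,s_t)).
\]
Then $|D_t|\le C'$ for a constant $C'$ independent of $\alpha$. Also $D_t=0$ for almost every $t<\tau-1$. The function $V$ is Lipschitz in $t$ and satisfies
\[
\alpha V(t,s)-\partial_tV(t,s)=\big(r^i+QV(t,\cdot)\big)(s,f(t,s))
\]
at all noninteger times. By Dynkin's formula, the gain from the deviation is at most
\[
E\left[\int_0^\tau e^{-\alpha t}D_t\,dt+e^{-\alpha\tau}\Big(\frac{\uv^i}{\alpha}+C-V(\tau,s_\tau)\Big)\right]
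\le E\big[e^{-\alpha\tau}\big]\Big(C'e^\alpha+2C-\frac\eta\alpha\Big).
\]
Here the terms containing $e^{-\alpha\tau}$ are zero when $\tau=\infty$. The right side is nonpositive for all small $\alpha$, so the profile is a BNE.
\end{proof}

\section{Conclusions}\label{Conc}

When strategies may depend on the history, almost every irreducible stochastic game has a BNE, in discrete and in continuous time. The two conditions \textbf{E1} and \textbf{E2} account for all rewards outside a hypersurface. In discrete time, no effective list of checkable conditions accounts for the rest, since existence is $\Sigma^0_2$-complete already for two players.

Our reduction lets both players influence the transitions, and it relies on mixed actions being unobserved. It therefore does not settle whether existence is decidable for single controller games, or for continuous time games with observed mixed actions.

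\end{document}
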